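# A UNIFORM RISK BOUND FOR WEIGHTED LOSS IN SOBOLEV CLASS REGRESSION

Claude

*Autonomous unpublished manuscript*

For regression over a Sobolev class of order $m$, Golubev and Nussbaum (1990) gave an asymptotic risk bound for weighted $L_2$ loss. They argued that it can be attained without knowledge of the weight. We show that this is impossible uniformly in the weight. For normalized weights bounded by $K$, the minimax risk is inflated by a factor of order $(\log K)^{2m/(2m+1)}$, which stops growing at $K=n^{1/(2m+1)}$. We find the exact asymptotic constant when both $K$ and $n$ tend to infinity. It involves the best constant in a Gagliardo–Nirenberg inequality instead of Pinsker's. The method also gives the exact minimax constant for squared $L_{4m+2}$ loss under uniform design. The errors have bounded fourth moments and vary in a shrinking Hellinger neighborhood of a regular law. Unless that law is normal, the lower bounds require that the neighborhood does not shrink too fast.

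*Key words and phrases.* Nonparametric regression, exact minimax constant, weighted loss, Gagliardo–Nirenberg inequality, block thresholding, shrinking Hellinger neighborhoods.

## 1. Introduction and main result.

The exact asymptotics of the minimax $L_2$ risk over Sobolev classes goes back to Pinsker (1980), and for regression to Nussbaum (1985). Golubev and Nussbaum (1990), cited below as GN, extended the lower bound to unknown error distributions, nonuniform designs and weighted loss. A weight says where a user of the estimate needs accuracy. Since one curve estimate usually has many users, it is natural to ask how well a single estimator can serve all weights.

We work in the model of GN. The observations are

$$y_i=f(x_i)+\xi_i,\qquad \int_0^{x_i}g=i/n,\qquad i=1,\dots,n, \tag{1.1}$$

where $g$ is a continuous positive density on $[0,1]$. For a natural $m$ and $P>0$, the function $f$ ranges over $W_2^m(P)=\{f;\ \int_0^1(D^mf)^2\le P\}$. Put

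$$r=1/(2m+1),\qquad p=4m+2 .$$

Let $Q_0$ be a distribution with mean zero, variance $\sigma^2$ and fourth moment less than $c$. Assume that the Hellinger distance between $Q_0$ and its translate by $t$ is $O(t)$. The errors are independent. The law of each has mean zero, fourth moment less than $c$, and Hellinger distance at most $\tau_n$ from $Q_0$, where $\tau_n\to0$. These assumptions hold throughout. We write $\sup_{f,\Pi}$ for the supremum over $f\in W_2^m(P)$ and all such joint error laws $\Pi$.

For a continuous positive weight $w$, let

$$d(w)=\int_0^1 w^{1+1/2m}g^{-1}.$$

Theorem 2 of GN states that if

$$\tau_n^2n^{1-r}\to\infty, \tag{1.2}$$

then, with Pinsker's constant $\gamma(m)$,

$$\liminf_n\ \inf_{\hat f}\ \sup_{f,\Pi}\ n^{1-r}E\int w(\hat f-f)^2\ \ge\ \gamma(m)\,(\sigma^2d(w))^{1-r}P^r. \tag{1.3}$$

In their Section 3.6, relying on the Gaussian result of Golubev (1987), they argue that one estimator attains (1.3) for every fixed $w$. Both sides of (1.3) are homogeneous of degree one in $w$. To study uniformity we therefore normalize, and introduce

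$$\mathscr W(K)=\{w \text{ continuous};\ 0<w\le K,\ d(w)\le1\},\qquad K\le\infty .$$

If the estimator may depend on the weight, the order of magnitude in (1.3) is uniformly correct, however irregular the weight may be.

**PROPOSITION 1.** *There is a constant $C$ such that for all $n\ge m$,*

$$\sup_{w\in\mathscr W(\infty)}\ \inf_{\hat f}\ \sup_{f,\Pi}\ E\int w(\hat f-f)^2\le Cn^{-(1-r)} .$$

Our subject is the minimax risk when the estimator has to be chosen first:

$$R_n(K)=\inf_{\hat f}\ \sup_{w\in\mathscr W(K)}\ \sup_{f,\Pi}\ E\int w(\hat f-f)^2 .$$

Let $S_m$ be the smallest constant in the Gagliardo–Nirenberg inequality

$$\int_{\mathbb R}|u|^{p}\le S_m\Big(\int_{\mathbb R}u^2\Big)^{2m}\int_{\mathbb R}(D^mu)^2,\qquad u\in W_2^m(\mathbb R). \tag{1.4}$$

By Sz.-Nagy (1941), $S_1=4/\pi^2$. Consider a sequence $K_n\to\infty$, where $K_n=\infty$ is allowed, and set $k_n=\min(K_n,n^r)$. The lower bounds will need the condition

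$$k_n\le(\tau_n^2n^{1-r})^{2m}\ \text{ for large } n,\quad\text{or}\quad Q_0\text{ is normal}. \tag{1.5}$$

It holds for every $K_n$ if $\tau_n\ge n^{-(2m-1)/4m}$.

**THEOREM 1.** *Suppose that $K_n\to\infty$ and that* (1.5) *holds. Then*

$$R_n(K_n)\sim (S_mP)^r\Big(\frac{\sigma^2\log k_n}{mn}\Big)^{1-r}.$$

*The upper bound is valid without* (1.5).

For a fixed bound on the weights, the assumptions of GN suffice.

**COROLLARY 1.** *Under* (1.2), *both the lower and the upper limit in $n$ of $(n/\log K)^{1-r}R_n(K)$ tend to $(S_mP)^r(\sigma^2/m)^{1-r}$ as $K\to\infty$.*

Thus no constant multiple of the right-hand side of (1.3) can be attained uniformly in $w$ by a single estimator. By Proposition 1, the logarithm is due entirely to ignorance of the weight.

A user may also choose the weight after looking at the data. The appropriate risk is then

$$\bar R_n(K)=\inf_{\hat f}\ \sup_{f,\Pi}\ E\sup_{w\in\mathscr W(K)}\int w(\hat f-f)^2 .$$

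**THEOREM 2.** *Under the conditions of Theorem* 1,

$$\bar R_n(K_n)\sim (S_mP)^r\Big(\frac{(2m+1)\sigma^2\log k_n}{mn}\Big)^{1-r}.$$

*The upper bound is valid without* (1.5).

Hölder's inequality and its converse give

$$\sup_{w\in\mathscr W(\infty)}\int wu^2=\|u\|_{p,g}^2,\qquad \|u\|_{p,g}:=\Big(\int_0^1 g^{2m}|u|^p\Big)^{1/p}. \tag{1.6}$$

Hence Theorem 2 contains an exact constant for an $L_p$ risk.

**COROLLARY 2.** *Let $g\equiv1$, and let $Q_0$ be normal or $\tau_n\ge n^{-(2m-1)/4m}$. Then*

$$\inf_{\hat f}\ \sup_{f,\Pi}\ E\|\hat f-f\|_{4m+2}^2\sim(S_mP)^r\Big(\frac{\sigma^2\log n}{mn}\Big)^{1-r}.$$

**REMARK 1.** The constants in both theorems are free of $g$, so the functional $d(w)$ of GN still accounts exactly for the design. Choosing the weight after the data costs the factor $(2m+1)^{1-r}$. For $m=1$, under (1.5),

$$R_n(\infty)\sim P^{1/3}\Big(\frac{2\sigma^2\log n}{3\pi n}\Big)^{2/3},\qquad \bar R_n(\infty)\sim P^{1/3}\Big(\frac{2\sigma^2\log n}{\pi n}\Big)^{2/3}.$$

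**REMARK 2.** Taking $Q_0$ normal and $\tau_n=0$ covers ordinary Gaussian regression. We do not determine the best constant in Proposition 1, nor the limit of $n^{1-r}R_n(K)$ for fixed $K$.

That adaptation at a point costs a logarithm was discovered by Lepski (1990); see also Brown and Low (1996). The work closest in aim to Theorem 1 is that of Cai and Low (2005) on loss over shrinking intervals, and of Cai, Low and Zhao (2007) on the conflict between global and pointwise risk. Exact constants given by extremal problems on the line are known for sup-norm loss [Korostelev (1993), Donoho (1994)] and for pointwise adaptation [Lepski and Spokoiny (1997), Tsybakov (1998), Klemelä and Tsybakov (2001)]. Those problems reduce to linear functionals, which is not the case here.

The index $4m+2$ separates the regular from the logarithmic zone of $L_p$ rates; see Nemirovski (1985) and Lepski, Mammen and Spokoiny (1997). We know of no earlier exact constant at this index. The difficulty is that an unbounded range of scales is nearly least favorable at the same time.

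Section 2 explains the constants, and Section 3 describes the estimator. The proofs are in Section 4. The Appendix establishes the multiscale form of (1.4) on which the upper bounds rest.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L_2$, and $\mathcal F$ for the Fourier transform. The relation $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$. The two theorems are treated together by setting $\alpha=1$ for Theorem 1, $\alpha=2m+1$ for Theorem 2, and

$$t^2=\frac{\alpha}{m}\log k_n,\qquad \mu=\frac{\sigma^2t^2}{n}. \tag{1.7}$$

In both cases the asserted risk is $(S_mP)^r\mu^{1-r}$.

## 2. Some background on the constants.

This section is heuristic and is not used in the proofs. Suppose that $f$ consists of well-separated bumps $u_l$, and that a bump goes unnoticed if $\int gu_l^2\le\mu$. The error then equals $-f$, and (1.4) gives, approximately,

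$$\|f\|_{p,g}^p\le S_m\mu^{2m}\sum_l\|D^mu_l\|^2\le S_m\mu^{2m}P .$$

By (1.6), the worst weight produces a loss $(S_mP)^r\mu^{1-r}$. The number and the widths of the bumps have dropped out, because $\|D^mu\|^2$ enters (1.4) to the first power.

It remains to find the largest $\mu$ that can go unnoticed. A weight of height $K$ can cover a set of measure about $K^{-1-1/2m}$, so we place bumps at random on that fraction of the available sites.

In Theorem 1 the weight may follow $f$ but not the noise. A missed bump is charged at weight $K$, and a false alarm at weight of order one. The likelihood ratio must therefore exceed $K^{1/2m}$ before it pays to declare a bump. In Theorem 2 the weight can follow the false alarms as well, and the critical ratio is $K^{1+1/2m}$. The log-likelihood ratio at a bump is about $n\mu/2\sigma^2$, which leads to (1.7). When $K$ is about $n^r$, only one bump is left.

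## 3. Attainability.

The estimator is a block thresholding rule. Such rules were introduced by Hall, Kerkyacharian and Picard (1998), and decisions based on an enlarged block were used by Cai and Silverman (2001). To reach the exact constant we use very wide frequency bands with a random offset.

**3.1.** We first turn the data into a function. Put $x_0=0$. On $(x_{i-1},x_i]$, let $\bar y$ be the polynomial of degree less than $m$ that interpolates the data at $x_{i-m+1},\dots,x_i$, or at $x_1,\dots,x_m$ if $i<m$. Then $\bar y=\sum y_i\ell_i$ with nonrandom functions $\ell_i$, which we set to zero outside $[0,1]$.

**3.2.** Take a smooth even probability density $\Phi_0$, supported in $[-1/m,1/m]$, with $\mathcal F\Phi_0\ge0$. Define $\Phi$ by $\mathcal F\Phi=1-(1-\mathcal F\Phi_0)^m$. This kernel is smooth, is supported in $[-1,1]$, and reproduces polynomials of degree less than $m$. Moreover

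$$0\le\mathcal F\Phi\le1,\qquad 1-\mathcal F\Phi(\omega)\le C\omega^{2m},\qquad \mathcal F\Phi(\omega)\le C\omega^{-2}. \tag{3.1}$$

Let $\Phi^+$ and $\Phi^-$ be smooth kernels, supported in $[0,1]$ and $[-1,0]$, that reproduce the same polynomials. Write $\Phi_h(x)=h^{-1}\Phi(x/h)$, and likewise for $\Phi^\pm$.

**3.3.** Fix $\varepsilon\in(0,1/4)$ and large numbers $b,L\ge2$. Let $\vartheta$ be uniform on $[0,1]$ and independent of the data. Define

$$h_j=\mu^rb^{-j-\vartheta},\qquad \varphi_j=\Phi_{h_{j+1}}-\Phi_{h_j},\qquad Y_j=\varphi_j*\bar y .$$

Let $J$ be the smallest integer with $b^{-J}\le\varepsilon k_n^{-1/2m}$.

Partition the line into intervals of length $h_j$, called the cells of level $j$, and let $I_j(x)$ be the cell containing $x$. A cell $I$ of level $j$ is *interior* if its distance from the complement of $[0,1]$ is at least $(L+2)h_j$. For such a cell, let $I^*$ be its $Lh_j$-neighborhood, let $g_I=\sup_Ig$, and put

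$$N_I(v)=\max\Big\{\Big(g_I\int_{I^*}v^2\Big)^{1/2},\ a\,h_{j+1}^{1/2}\sup_I|v|\Big\},\qquad a=\frac{(\min g)^{1/2}}{2\|\Phi\|}. \tag{3.2}$$

**3.4.** For $0<x<1$, let $j(x)$ be the smallest $j\ge0$ with $(L+3)h_j\le\min(x,1-x)$. If $j(x)\le J$, set

$$\hat f(x)=\Phi_{h_{j(x)}}*\bar y(x)+\sum_{j=j(x)}^{J-1}Y_j(x)\,\mathbf 1\big\{N_{I_j(x)}(Y_j)>(1+2\varepsilon)\mu^{1/2}\big\}. \tag{3.3}$$

Otherwise set $\hat f(x)=\Phi^\pm_{h_J}*\bar y(x)$, with the sign for which the window lies in $[0,1]$.

This estimator uses $m$, $g$, $\sigma^2$ and $k_n$, but not $P$. Since the losses are convex, the randomization can be removed by averaging over $\vartheta$.

## 4. Proofs.

### 4.1. *Preliminaries.*

Constants $C$ depend only on $m,g,P,Q_0,c$ and the kernels. Constants $C'$ may also depend on $\varepsilon,b,L$.

Let $Z=\bar y-f$ on $[0,1]$ and $Z=0$ elsewhere. Thus $Z=Z^\circ+\sum\xi_i\ell_i$, where $Z^\circ$ is the interpolation error of $f$.

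**LEMMA 1.** *Uniformly in $f$ and $\Pi$, we have $\|Z^\circ\|\le C/n$ and*

$$E(v,Z)^2\le Cn^{-1}\|v\|^2,\qquad v\in L_2. \tag{4.1}$$

*Suppose that $v$ is smooth and supported in an interval of length $o(1)$ that contains $x$ and lies in $[C/n,1-C/n]$, with $C$ large. Then, uniformly,*

$$\big(\operatorname{Var}(v,Z)\big)^{1/2}\le(1+o(1))\,\sigma\,(ng(x))^{-1/2}\|v\|+Cn^{-3/2}\|v'\|. \tag{4.2}$$

**PROOF.** The spacings satisfy $x_i-x_{i-1}\sim1/(ng(x_i))$ uniformly. Hence $|\ell_i|\le C$, and $\ell_i$ vanishes outside $B_i=[x_i-C/n,\,x_i+C/n]\cap[0,1]$. Taylor's formula gives $(Z^\circ)^2\le Cn^{1-2m}\int_{B_i}(D^mf)^2$ on $(x_{i-1},x_i]$. Also $(v,\ell_i)^2\le Cn^{-1}\int_{B_i}v^2$. The $B_i$ have bounded overlap, so the first two claims follow.

For equally spaced points, the $\ell_i$ away from the ends are translates of one function and sum to one. Each therefore has integral equal to the spacing. By continuity in the ratios of neighboring spacings, our design has $\int\ell_i\sim x_i-x_{i-1}$ uniformly for $m<i\le n-m$. If $\bar v_i$ is the mean of $v$ over $(x_{i-1},x_i]$, then

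$$\Big|(v,\ell_i)-\bar v_i\int\ell_i\Big|^2\le Cn^{-3}\int_{B_i}(v')^2,\qquad \sum_i\bar v_i^2(x_i-x_{i-1})\le\|v\|^2 .$$

Finally, the fourth moment bound and the Cauchy–Schwarz inequality give $\operatorname{Var}\xi_i=\sigma^2+O(\tau_n)$, as in (3.1) of GN. Together these facts prove (4.2). □

**PROOF OF PROPOSITION 1.** We use a partition in the manner of Birman and Solomyak (1967). Put $\lambda=n^{-(1-r)}$. For an interval $I$, let $\hat f_I$ be the $L_2(I)$ projection of $\bar y$ onto polynomials of degree less than $m$. Taylor's formula and (4.1) give

$$E\int_Iw(\hat f_I-f)^2\le C\Big(|I|^{2m-1}\int_I(D^mf)^2+\frac1{n|I|}\Big)\int_Iw. \tag{4.3}$$

If $\int_0^1 w\le\lambda$, take $I=[0,1]$. Otherwise, starting at $0$, mark off consecutive intervals with $|I|^{2m-1}\int_Iw=\lambda$. Cover any remainder by one more such interval ending at $1$. Each point lies in at most two of these intervals, apart from endpoints. At each point use one of the available $\hat f_I$.

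The first terms in (4.3) sum to at most $C\lambda$. The mean $\bar w_I$ of $w$ over $I$ satisfies, by Jensen's inequality,

$$\bar w_I=\lambda^{-1/2m}|I|\,\bar w_I^{1+1/2m}\le n^r\int_Iw^{1+1/2m}.$$

So the second terms sum to at most $Cn^{r-1}d(w)$. □

### 4.2. *A sparse submodel.*

The lower bounds use a sparse prior of the kind studied by Donoho and Johnstone (1994), together with the least favorable error laws of GN. In Sections 4.2 and 4.3, $\varepsilon$ is small and fixed, and the constants in $\asymp$ may depend on it.

Inequality (1.4) is invariant under dilation. We can therefore choose a smooth $u$ supported in $(0,1)$ with

$$\|u\|=1,\qquad U:=\int u^p\ge(1-\varepsilon)S_mB,\qquad B:=\|D^mu\|^2 .$$

Let $g_0=g(0)$, and choose $\eta>0$ so that $(1+\varepsilon)^{-1}\le g/g_0\le1+\varepsilon$ on $[0,\eta]$. Define

$$k=k_n^{1-\varepsilon},\quad h=\mu^rk^{-1/2m},\quad \nu=\frac{(1-\varepsilon)^5\mu}{g_0},\quad M=\Big\lfloor\frac\eta h\Big\rfloor,\quad q=\Big\lfloor\frac{Ph^{2m}}{\nu B}\Big\rfloor .$$

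Since $k_n\le n^r$ and $k_n\to\infty$, we have

$$nh\to\infty,\qquad q\asymp\mu^{-r}k^{-1}\to\infty,\qquad q/M\asymp qh\asymp k^{-(2m+1)/2m}.$$

Put $u_l(x)=u(x/h-l+1)$ for $l=1,\dots,M$. For $A\subset\{1,\dots,M\}$ let

$$f_A=(\nu/h)^{1/2}\sum_{l\in A}u_l,\qquad w_A=\beta\sum_{l\in A}u_l^{4m},\qquad \beta=\Big(\frac{g_0}{(1+\varepsilon)qhU}\Big)^{1-r}\asymp k .$$

Direct calculation gives

$$\|D^mf_A\|^2\le P|A|/q,\qquad d(w_A)\le|A|/q,\qquad \sup w_A=o(k_n). \tag{4.4}$$

Write $s_l=\mathbf 1\{l\in A\}$. Given an estimator $\hat f$, take the coefficient of its projection on $(\nu/h)^{1/2}u_l$ in $L_2(u_l^{4m}dx)$. Let $\hat s_l$ be this coefficient clipped to $[0,1]$. With $\kappa=\beta\nu U$,

$$\int\beta u_l^{4m}(\hat f-f_A)^2\ge\kappa(\hat s_l-s_l)^2. \tag{4.5}$$

Moreover, for large $n$,

$$q\kappa\sim\Big(\frac{PU}B\Big)^r\Big(\frac{\nu g_0}{1+\varepsilon}\Big)^{1-r}\ge(1-C\varepsilon)(S_mP)^r\mu^{1-r}. \tag{4.6}$$

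Next we specify the errors. Let $\theta_i=f_A(x_i)$. If $Q_0$ is normal, let every $\xi_i$ have law $Q_0$. Otherwise approximate $z/\sigma^2$ in $L_2(Q_0)$ by a bounded function $\psi$ with

$$\int\psi\,dQ_0=0,\qquad\int z\psi(z)\,dQ_0(z)=1,\qquad\int\psi^2dQ_0\le(1+\varepsilon)\sigma^{-2},$$

and give $y_i$ the law $(1+\theta_i\psi)\,dQ_0$. By (1.5),

$$\max_i\theta_i^2=O(\mu^{1-r}k^{1/2m})=o(\tau_n^2).$$

The error $y_i-\theta_i$ has mean zero, and its fourth moment tends to that of $Q_0$. By the triangle inequality and the assumption on translates, its Hellinger distance from $Q_0$ is $O(|\theta_i|)$. These error laws are thus admissible for large $n$.

The observations at different sites $l$ are independent. Let $\Lambda_l$ be the likelihood ratio of $s_l=1$ against $s_l=0$, which depends only on the observations at site $l$.

**LEMMA 2.** *With $\Lambda^*=k^{(1-\varepsilon)\alpha/2m}$, we have $\max_l\Pr(\Lambda_l>\Lambda^*\mid s_l=1)\to0$.*

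**PROOF.** Since $nh\to\infty$, the sum of the $\theta_i^2$ at an occupied site is at most $(1+\varepsilon+o(1))n\nu g_0$. Expand $\log(1+\theta_i\psi)$ to second order, or calculate directly in the normal case. Under $s_l=1$, the variance of $\log\Lambda_l$ is $O(\log k)$. Its mean is at most

$$(1+o(1))(1+\varepsilon)^2\frac{n\nu g_0}{2\sigma^2}\le(1+o(1))(1-\varepsilon)^2\frac{\alpha}{2m}\log k .$$

Chebyshev's inequality completes the proof. □

### 4.3. *The lower bounds.*

Let the $s_l$ be independent Bernoulli variables with success probability $\pi_n=(1-\varepsilon)q/M$. Then $(1-2\varepsilon)q\le|A|\le q-1$ with probability tending to one.

**PROOF OF THE LOWER BOUND IN THEOREM 1.** Let $c_0$ be the constant weight with $d(c_0)=1$. Since $d^{1-r}$ is a norm, (4.4) shows that

$$(1-\varepsilon)w_A+\varepsilon c_0\in\mathscr W(K_n)$$

whenever $|A|\le q$ and $n$ is large. Put $\delta=\varepsilon c_0/(\beta\sup u^{4m})\asymp k^{-1}$. By (4.5), the loss at $f_A$ for this weight is at least

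$$(1-\varepsilon)\kappa\sum_l\big[s_l(1-\hat s_l)^2+\delta(1-s_l)\hat s_l^2\big].$$

Retain the $l$th term only on the event $|A\setminus\{l\}|\le q-1$. This event implies $|A|\le q$, is independent of $s_l$, and has probability tending to one.

Condition on $A\setminus\{l\}$, and write $E_1$ for expectation given also $s_l=1$. Put $T=\delta(1-\pi_n)/\pi_n\asymp k^{1/2m}$. The conditional expectation of the $l$th bracket is

$$\pi_nE_1\big[(1-\hat s_l)^2+T\Lambda_l^{-1}\hat s_l^2\big]\ \ge\ \pi_nE_1\frac{T}{T+\Lambda_l}=\pi_n(1-o(1)).$$

The last step is Lemma 2 with $\alpha=1$. Summing over $l$ gives $R_n(K_n)\ge(1-o(1))(1-\varepsilon)^2q\kappa$. Now apply (4.6) and let $\varepsilon\to0$. □

**PROOF OF THE LOWER BOUND IN THEOREM 2.** Here $\alpha=2m+1$, so $\pi_n\Lambda^*\to0$. The posterior probability of $s_l=1$ is at most $2\pi_n\Lambda_l$. Let $\hat A=\{l;\ \hat s_l>\varepsilon\}$, and fix an integer $D$ with $\varepsilon^2D^r\ge1$. By Lemma 2,

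$$E\big[|A\cap\hat A|\,\mathbf 1\{|\hat A|\le(D+1)q\}\big]\le\sum_l\Pr(s_l=1,\ \Lambda_l>\Lambda^*)+2\pi_n\Lambda^*(D+1)q=o(q).$$

Hence, with probability tending to one, $(1-2\varepsilon)q\le|A|\le q$ and one of the following two cases occurs.

(a) $|\hat A|>(D+1)q$. Choose $A'\subset\hat A\setminus A$ with $|A'|=Dq$. The weight $D^{-(1-r)}w_{A'}$ has $d\le1$. By (4.5), its loss is at least $D^r\varepsilon^2q\kappa\ge q\kappa$.

(b) $|A\cap\hat A|\le\varepsilon q$. Then the weight $w_A$ gives a loss of at least $(1-3\varepsilon)(1-\varepsilon)^2q\kappa$.

Mixing either weight with an arbitrarily small proportion of $c_0$ puts it in $\mathscr W(K_n)$. Thus $\bar R_n(K_n)\ge(1-o(1))(1-5\varepsilon)q\kappa$, and (4.6) again finishes the proof. □

### 4.4. *Deviations of the block statistics.*

We return to the notation of Section 3. Bounds on noise terms are conditional on $\vartheta$, and uniform in $\vartheta$, $f$ and $\Pi$. For large $n$ we have $\mu\ge1/n$. Since $r+r/2m=1/2m$, the definition of $J$ gives

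$$h_J^{2m}\le\frac{\varepsilon^2\mu^{1-r}}{k_n},\qquad \frac1{h_J}\le C'n^{1/2m},\qquad \frac{t^2}{nh_J}\le C'\mu^{1-r}k_n^{1/2m}. \tag{4.7}$$

We use the following case of the Fuk–Nagaev inequality of Einmahl and Li (2008). Let $X_i$ be independent centered elements of a separable Banach space with norm $|\cdot|$, having finite fourth moments. Let $\Sigma^2$ be the supremum of the variances of linear functionals of norm at most one applied to $\sum X_i$. Then for $\delta,z>0$,

$$\Pr\Big(\Big|\sum X_i\Big|\ge2E\Big|\sum X_i\Big|+z\Big)\le\exp\Big(-\frac{z^2}{(2+\delta)\Sigma^2}\Big)+\frac{C_\delta}{z^4}\sum E|X_i|^4, \tag{4.8}$$

where $C_\delta$ depends only on $\delta$.

Put $Z_j=\varphi_j*Z$. For a cell $I$ of level $j\in\{0,\dots,J\}$ that meets $[0,1]$, let $\zeta_I$ be the larger of

$$n^{1/2}\sigma^{-1}N_I(Z_j)\qquad\text{and}\qquad a_0(nh_j)^{1/2}\max_{\Psi\in\{\Phi,\Phi^+,\Phi^-\}}\ \sup_I|\Psi_{h_j}*Z| .$$

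The first quantity is omitted unless $I$ is interior and $j<J$. The constant $a_0>0$ is chosen in the next proof. Write $\zeta_j(x)=\zeta_{I_j(x)}$.

**LEMMA 3.** *For large $n$ and all $s\ge C'$,*

$$\Pr\big(\zeta_I>(1+\varepsilon)s\big)\le2e^{-(1+\varepsilon)s^2/2}+\frac{C'}{nh_js^4}.$$

**PROOF.** Consider the first quantity. Since $N_I(\varphi_j*v)\le C\|v\|$, the term $Z^\circ$ contributes $O(n^{-1/2})$. Apply (4.8) to $X_i=n^{1/2}\sigma^{-1}\xi_i\,\varphi_j*\ell_i$, regarded as elements of $L_2(I^*)\times C(\bar I)$ with the norm (3.2).

At most $C'nh_j$ of the $X_i$ are nonzero, and $N_I(X_i)\le C'|\xi_i|(nh_j)^{-1/2}$. Hence $\sum EN_I(X_i)^4\le C'/(nh_j)$.

By (4.1), the pointwise variances of $\sum X_i$ and of its derivative are at most $C'h_j^{-1}$ and $C'h_j^{-3}$. Together with

$$\sup_Iv^2\le2|I|^{-1}\int_Iv^2+2|I|\int_I(v')^2,$$

this gives $EN_I(\sum X_i)\le C'$.

To bound $\Sigma^2$, it is enough by convexity to consider unit functionals of the first component of (3.2) and point evaluations in the second. Applied to $Z_j$, each has the form $(v,Z)$, where $v$ is supported within $(L+1)h_j$ of $I$ and

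$$\|v\|^2\le g_I,\qquad\|v'\|\le C'/h_j .$$

For the first type this follows from $|\mathcal F\varphi_j|\le1$, and for the second from the choice of $a$. Since $nh_J\to\infty$, (4.2) yields $\Sigma^2\le1+o(1)$. Now take $\delta=\varepsilon/2$ and $z=(1+3\varepsilon/4)s$ in (4.8).

The second quantity is treated in the same way. There (4.1) gives $\Sigma^2\le Ca_0^2$, and we choose $a_0$ to make this at most one. □

### 4.5. *The upper bounds.*

Extend $f$ to the line so that $D^mf=0$ outside $[0,1]$. Let $G$ be the centered Hardy–Littlewood maximal function of $D^mf$. The maximal theorem gives $\|G\|^2\le CP$. Put $f_j=\varphi_j*f$. Subtracting the Taylor polynomial of $f$ at $x$ shows that

$$|f_j(x)|\le Ch_j^mG(x),\qquad N_{I_j(x)}(f_j)\le C'h_j^{m+1/2}G(x). \tag{4.9}$$

Let $E_j$ be the union of the interior cells of level $j$ with $N_I(f_j)\le(1+3\varepsilon)\mu^{1/2}$. Define

$$F=\sum_{j=0}^{J-1}|f_j|\mathbf 1_{E_j}.$$

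This is the leading term of the error. We fix $b$ and $L$ according to Theorem A1 in the Appendix, so that

$$E_\vartheta\|F\|_{p,g}^2\le(1+C\varepsilon)(S_mP)^r\mu^{1-r}. \tag{4.10}$$

*Decomposition of the error.* Let $\rho=f-\Phi_{h_J}*f$, with the one-sided kernel in place of $\Phi$ where $j(x)>J$. Let $\mathscr J(x)$ consist of the level $\min(j(x),J)$ and of all levels $j(x)\le j<J$ with $N_{I_j(x)}(f_j)>\varepsilon\mu^{1/2}$. Consider one band in (3.3), with $I=I_j(x)$.

If the band is kept, its error is $|Z_j(x)|\le C'(nh_j)^{-1/2}\zeta_I$. In this case either $j\in\mathscr J(x)$ or $\zeta_I>(1+\varepsilon)t$.

If the band is discarded, its error is $|f_j(x)|$, which is counted in $F$ when $x\in E_j$. When $x\notin E_j$, we have $j\in\mathscr J(x)$ and $N_I(Z_j)\ge\varepsilon N_I(f_j)/(1+3\varepsilon)$. The error is then again at most $C'(nh_j)^{-1/2}\zeta_I$.

Write $\zeta_j^+=\zeta_j\mathbf 1\{\zeta_j>(1+\varepsilon)t\}$ and $\zeta_j^-=\zeta_j-\zeta_j^+$. Including the noise of the initial kernel estimate, we obtain

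$$|\hat f-f|\le F+|\rho|+C'(T_1+T_2), \tag{4.11}$$

where

$$T_1(x)=\sum_{j\in\mathscr J(x)}(nh_j)^{-1/2}\zeta_j^-(x),\qquad T_2(x)=\sum_{j=0}^J(nh_j)^{-1/2}\zeta_j^+(x).$$

*The term $\rho$.* Taylor's formula gives $|\rho|\le Ch_J^mG$ and $|\rho|\le Ch_J^{m-1/2}$. Thus $\|\rho\|^2\le Ch_J^{2m}$ and $\|\rho\|_p^2\le Ch_J^{2m(1-r)}$. If $K_n\le n^r$, use the first bound, $w\le k_n$ and (4.7). If $K_n>n^r$, then $h_J^{2m}\le\varepsilon^2\mu$, and we use the second bound with (1.6). In either case

$$\sup_{w\in\mathscr W(K_n)}\int w\rho^2\le C\varepsilon\mu^{1-r}. \tag{4.12}$$

*The term $T_1$.* Lemma 3 gives $E\zeta_j^-(x)^p\le C'+C't^p/(nh_J)\le C'$. By Minkowski's inequality and the geometric decrease of $h_j$,

$$ET_1(x)^p\le C'n^{-(2m+1)}\max_{j\in\mathscr J(x)}h_j^{-(2m+1)} .$$

If $N_{I_j(x)}(f_j)>\varepsilon\mu^{1/2}$, then (4.9) implies $h_j^{-(2m+1)}\le C'G(x)^2/\mu$. For $j=\min(j(x),J)$ we have

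$$C'h_j\ge\min\{\mu^r,\ h_J+\min(x,1-x)\}.$$

Integrating over $x$ and using (4.7), we find

$$E\|T_1\|_p^p\le C'n^{-(2m+1)}\big(\mu^{-1}+h_J^{-2m}\big)\le C'n^{-2m}.$$

Since $n\mu\to\infty$, it follows that $E\|T_1\|_p^2=o(\mu^{1-r})$.

*The term $T_2$ for $\alpha=1$.* Here $e^{-t^2/2}=k_n^{-1/2m}$. Integration of the tail bound in Lemma 3 gives

$$E\zeta_j^+(x)^2\le C't^2\big(k_n^{-(1+\varepsilon)/2m}+(nh_J)^{-1}\big).$$

By Minkowski's inequality and (4.7), uniformly in $x$,

$$ET_2(x)^2\le C'\mu^{1-r}\big(k_n^{-\varepsilon/2m}+n^{(1+r)/2m-1}\big)=o(\mu^{1-r}).$$

On $\mathscr W(\infty)$ we have $\int w\le C$. Hence $\sup_wE\int wT_2^2=o(\mu^{1-r})$.

*The term $T_2$ for $\alpha=2m+1$.* Now $e^{-rt^2/2}=k_n^{-1/2m}$. For $s\ge t$, let $X$ be the number of cells of level $j$ with $\zeta_I>(1+\varepsilon)s$. Since $X$ is an integer, $EX^r\le\min\{EX,(EX)^r\}$. The function $\min(z,z^r)$ is subadditive, and at most $C/h_j$ cells meet $[0,1]$. Lemma 3 therefore gives

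$$E\|\mathbf 1\{\zeta_j>(1+\varepsilon)s\}\|_p^2\le h_j^rEX^r\le Ce^{-r(1+\varepsilon)s^2/2}+\frac{C'h_J^{r-2}}{ns^4}.$$

Use the bound $\zeta_j^+\le\sum_{i\ge0}2^{i+2}t\,\mathbf 1\{\zeta_j>(1+\varepsilon)2^it\}$, and apply Minkowski's inequality first in $i$ and then in $j$. With (4.7), this yields

$$E\|T_2\|_p^2\le\frac{C't^2}{nh_J}\Big(k_n^{-(1+\varepsilon)/2m}+\frac{h_J^{r-2}}{nt^4}\Big)\le C'\mu^{1-r}\big(k_n^{-\varepsilon/2m}+n^{1/m-1}t^{-4}\big)=o(\mu^{1-r}).$$

**PROOF OF THE UPPER BOUNDS IN THEOREMS 1 AND 2.** For a random function $e$, both $(\sup_wE\int we^2)^{1/2}$ and $(E\sup_w\int we^2)^{1/2}$ are seminorms that increase with $|e|$. By (1.6), both are at most $(E\|e\|_{p,g}^2)^{1/2}$. Apply the first to (4.11) when $\alpha=1$, and the second when $\alpha=2m+1$. By (4.10), (4.12) and the bounds on $T_1$ and $T_2$, the maximal risk is at most

$$\big(1+C\varepsilon^{1/2}+o(1)\big)(S_mP)^r\mu^{1-r}.$$

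Let $\varepsilon\to0$. Condition (1.5) has not been used. □

**PROOF OF THE COROLLARIES.** Suppose that Corollary 1 fails. Then there are $K^{(i)}\to\infty$ such that, for each $i$ and infinitely many $n$, the normalized risk differs from the asserted limit by at least a fixed amount. By (1.2), we can pick increasing such values $n_i$ with

$$K^{(i)}\le\min\{n^r,(\tau_n^2n^{1-r})^{2m}\}\qquad\text{for all }n\ge n_i .$$

The sequence $K_n=K^{(i)}$, $n_i\le n<n_{i+1}$, contradicts Theorem 1. Corollary 2 is Theorem 2 with $K_n=\infty$, in view of (1.6). □

## APPENDIX

**A multiscale Gagliardo–Nirenberg inequality.** Inequality (1.4) involves the total $L_2$ mass of a function, whereas the thresholds control only the mass in one band and one window at a time. The following result shows that this suffices, with almost the same constant. The second step of the proof adapts the maximal function argument of Hedberg (1972).

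**THEOREM A1.** *For each $\varepsilon\in(0,1/4)$ there are $b$ and $L$, not depending on $\mu$ or $J$, such that* (4.10) *holds for all $f\in W_2^m(P)$.*

**PROOF.** *Step 1: the bands taken separately.* Put $\mu_1=(1+3\varepsilon)^2\mu$. Choose a smooth $\chi$ supported in $(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\int\chi^p\ge1-\varepsilon$. At level $j$, let $\chi_z(x)=\chi((x-z)/(Lh_j))$.

Suppose that the support of $\chi_z$ meets $E_j$. Among the cells of $E_j$ that it meets, choose $I$ with the largest $g_I$. The support lies in $I^*$, so $g_I\|\chi_zf_j\|^2\le\mu_1$. By (1.4),

$$\int_{E_j}g^{2m}|\chi_zf_j|^p\le S_m\mu_1^{2m}\|D^m(\chi_zf_j)\|^2 .$$

For the remaining $z$ this inequality is trivial. Integrate with respect to $dz/(Lh_j)$ and sum over $j$. Leibniz's rule, Minkowski's inequality and $\int\chi^2\le1$ give

$$(1-\varepsilon)\sum_j\int_{E_j}g^{2m}|f_j|^p\le S_m\mu_1^{2m}\Big(\Gamma_0+\frac{C_\chi}{L}\sum_{i=1}^m\Gamma_i\Big)^2, \tag{A.1}$$

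where $C_\chi$ depends only on $\chi$ and $m$, and

$$\Gamma_i^2=\sum_jh_j^{-2i}\|D^{m-i}f_j\|^2 .$$

Each $f_j$ has compact support, because $\varphi_j$ annihilates polynomials of degree less than $m$. By Plancherel's theorem,

$$\Gamma_i^2\le P\sup_{\omega\ne0}\sum_j|h_j\omega|^{-2i}|\mathcal F\varphi_j(\omega)|^2 .$$

For $1\le i\le m$, (3.1) bounds the $j$th term by $C\min(|h_j\omega|^{2m},|h_j\omega|^{-2})$. Hence $\Gamma_i^2\le CP$, uniformly in $b\ge2$.

For $i=0$, note that at most one $j$ has $b^{-1/2}\le|h_j\omega|<b^{1/2}$. By (3.1), the sequence $\mathcal F\Phi(h_j\omega)$ is therefore within $C/b$, in $l_1$, of a monotone sequence with values in $[0,1]$. Consequently

$$\sum_j|\mathcal F\varphi_j|^2\le\sum_j|\mathcal F\varphi_j|\le1+C/b,$$

and $\Gamma_0^2\le(1+C/b)P$.

Put $F_0=\max_j|f_j|\mathbf 1_{E_j}$. For all sufficiently large $b$ and $L$, (A.1) now implies

$$\|F_0\|_{p,g}^p\le(1+C\varepsilon)S_mP\mu^{2m}\qquad\text{for every }\vartheta. \tag{A.2}$$

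*Step 2: at most points one band dominates.* If $D^mf=0$, then $F=0$. Otherwise $0<G(x)<\infty$ for almost every $x$. For such $x$, define

$$\lambda=(\mu/G(x)^2)^r,\qquad \Theta=\lambda^mG(x)=(\mu/\lambda)^{1/2},$$

so that $\Theta^p=\mu^{2m}G(x)^2$. For $x\in E_j$, the first bound in (4.9) and the second component of (3.2) give

$$|f_j(x)|\le C\,\Theta\min\{(h_j/\lambda)^m,\ (\lambda/h_{j+1})^{1/2}\}.$$

Here $C$ does not depend on $b$ or $L$.

Let $i$ be the integer, possibly outside $\{0,\dots,J-1\}$, with $h_{i+1}<\lambda\le h_i$. Owing to the random offset, $V=\log_b(h_i/\lambda)$ is uniform on $[0,1)$. Summing the geometric series over $j>i$ and over $j<i$, we get

$$0\le F(x)-F_0(x)\le C\,\Theta\,\big(b^{-m(1-V)}+b^{-V/2}\big).$$

The $p$th moment of the last factor is at most $C/\log b$. Thus

$$E_\vartheta\|F-F_0\|_{p,g}^p\le\frac{C\mu^{2m}\|G\|^2}{\log b}\le\frac{CP\mu^{2m}}{\log b}.$$

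Take $\log b\ge\varepsilon^{-p}$, and combine this with (A.2) by Minkowski's inequality. Since $2/p=r$ and $2mr=1-r$, we obtain (4.10). □
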